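# Convergence Theorems for the Viscosity Projection Method with Uncoupled Parameters for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The viscosity projection method for class 𝔗 mappings and equilibrium problems projects its viscosity term onto a half-space. We ask whether this projection enlarges the range of parameters for which the method converges. Let $\alpha_n\to0$ be the viscosity weights and $r_n$ the resolvent parameters. Without the projection, the sharp threshold for convex minimization is $\alpha_n=o(r_n)$. We prove that the projection removes this threshold for solvable unconstrained convex problems with Lipschitz gradient: strong convergence holds whenever $\sum\alpha_n=\sum r_n=\infty$, for every contraction, with no relation between the two sequences. For $\gamma$-Hölder gradients, $0<\gamma<1$, it suffices to add $\alpha_n^{(1+\gamma)/(1-\gamma)}=o(r_n)$, and this exponent is optimal. A linear example shows that the improvement does not extend to all monotone equilibrium problems.**

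***Index Terms*—Class 𝔗 mapping, Equilibrium problem, Viscosity projection method, Vanishing resolvent parameters.**

## I. Introduction

Let $H$ be a real Hilbert space, and let $P_D$ denote the metric projection onto a nonempty closed convex set $D$. We use the following notions.

- For $x,y\in H$, put $H(x,y)=\{p\in H:\langle p-y,x-y\rangle\le0\}$.
- A mapping $S:H\to H$ belongs to the class $\mathfrak T$ of Bauschke and Combettes [1] if $\operatorname{Fix}S\subset H(x,Sx)$ for every $x$.
- A mapping $f:H\to H$ is a $k$-contraction if it is Lipschitz with constant $k<1$.
- The equilibrium problem for a bifunction $F$ on a closed convex set $C$ has solution set $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$.

The viscosity method of Moudafi [2] and Xu [3] has the form
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n.$$
For constant $f$ it is Halpern's iteration [4].

In 2013, Dong and He [5] replaced it by
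$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n,$$
where $S_n=(1-w)I+wT_n$, $T_n\in\mathfrak T$, and $w\in(0,1)$ is fixed. The benefit they reported was faster local convergence.

In the same year, Witthayarat and Kumam [6] added an equilibrium step:
$$\begin{cases}u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nP_{H(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n.\end{cases}\tag{1}$$
Their convergence theorem is stated under $\liminf r_n>0$. We call (1) with the projection deleted the *unprojected scheme*.

Recently, Sulaver [7] determined how fast $r_n$ may vanish in the unprojected scheme. The sharp conditions are $\alpha_n=o(r_n^2)$ for monotone bifunctions and $\alpha_n=o(r_n)$ for convex minimization. The second threshold already appears for the function $x^2/2$ on the line, so smoothness does not help that scheme.

A similar projection occurs in the dynamic barrier method of Gong, Liu and Liu [8], who analysed it in continuous time. Cao, Jiang, Yazdandoost Hamedani and Mokhtari [9] studied its discrete version for two possibly nonconvex objectives with Lipschitz gradients. They allow the analogue of $r_n/\alpha_n$ to be small. Their parameters are constants tuned to a finite horizon, and their conclusion is approximate stationarity of some iterate.

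These works lead to our question: *does the projection in (1) produce convergence for parameters for which the unprojected scheme fails?*

We show that it does when $C=H$, $F$ comes from a smooth convex function, and $S_n$ is the identity or a suitable gradient step. The gain is governed by the smoothness. For Lipschitz gradients, $\alpha_n$ and $r_n$ need no coupling at all (Theorem III.2). For $\gamma$-Hölder gradients, the threshold moves from $\alpha_n$ to $\alpha_n^{(1+\gamma)/(1-\gamma)}$, and no further (Theorem III.5). Nonsmooth and constrained minimization is covered through relaxed proximal mappings (Corollary III.4).

## II. Preliminaries

Write $t_+=\max\{t,0\}$ and $K(a)=\{h\in H:\langle a,h\rangle\le0\}$. The first lemma is the usual formula for projecting onto a half-space.

**Lemma II.1.** *Let $w=P_{K(a)}g$. Then $g=w+\mu a$, where $\mu=\langle g,a\rangle_+/\|a\|^2$ if $a\ne0$ and $\mu=0$ otherwise. Moreover, $\mu\langle a,w\rangle=0$, $\langle g,w\rangle=\|w\|^2$ and $\|w\|\le\|g\|$.*

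**Lemma II.2** ([10]).

1. *If $\psi$ is convex, $\nabla\psi$ is $L$-Lipschitz, $r>0$ and $Lr\le1$, then*
$$\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\ge r\|\nabla\psi(x)-\nabla\psi(y)\|^2.$$
*In particular, $I-r\nabla\psi\in\mathfrak T$.*
2. *For a nonempty closed convex set $D$, the function $\frac12\operatorname{dist}(\cdot,D)^2$ is convex with gradient $I-P_D$.*
3. *The Moreau envelope of a proper lower semicontinuous convex function $g$ is convex and has the same minimizers as $g$. Its gradient is the $1$-Lipschitz mapping $I-\operatorname{prox}_g$.*

**Lemma II.3** ([11]). *Suppose $A_n\ge0$ and $A_{n+1}\le(1-t_n)A_n+t_nB_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup B_n\le0$. Then $A_n\to0$.*

**Lemma II.4.** *Let $E_n,d_n,e_n\ge0$, $\sum d_n=\infty$ and $\sum e_n<\infty$. If $E_{n+1}\le\max\{\theta,E_n-d_n+e_n\}$ for large $n$, then $\limsup E_n\le\theta$.*

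*Proof:* If $E_n>\theta$ for all large $n$, summation gives $E_n\to-\infty$, which is impossible. Hence $E_m\le\theta$ for arbitrarily large $m$. For such $m$, induction gives $E_n\le\theta+\sum_{j=m}^{n-1}e_j$ for all $n\ge m$. Let $m\to\infty$. ■

## III. Main result

From now on $r_n>0$, $\alpha_n\in(0,1)$ and $\alpha_n\to0$. Consider the following conditions.

- **(B1)** $\varphi,\psi:H\to[0,\infty)$ are convex and Fréchet differentiable, and $\Omega=\{x:\varphi(x)=\psi(x)=0\}\ne\emptyset$.
- **(B2)** $\nabla\varphi$ is uniformly continuous on bounded sets, $\nabla\psi$ is $L$-Lipschitz with $L\ge0$, and $Lr_n\le1$.
- **(B3)** $\varphi\equiv0$, or $\psi\equiv0$, or $r_n\to0$.

We apply (1) with
$$C=H,\qquad F(x,y)=\varphi(y)-\varphi(x),\qquad S_n=I-r_n\nabla\psi.\tag{2}$$
Then $u_n=(I+r_n\nabla\varphi)^{-1}x_n$, $S_n\in\mathfrak T$, and $EP(F)\cap\bigcap_n\operatorname{Fix}S_n=\Omega$.

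Let $f$ be a $k$-contraction, let $z$ be the fixed point of $P_\Omega f$, and put $\Phi=\varphi+\psi$. A uniformly continuous mapping on a ball is bounded. Thus both gradients are bounded, and $\Phi$ is Lipschitz, on every ball.

The half-space step does not increase $\Phi$ to first order, but its higher-order errors can accumulate. We offset them with a second function that this step decreases. For $\ell>0$ put $\Omega_\ell=\{\Phi\le\ell\}$ and
$$W(x,\ell)=\tfrac12\|f(x)-x\|^2-\tfrac12\operatorname{dist}(f(x),\Omega_\ell)^2.$$
For fixed $\ell$, this is Fukushima's regularized gap function [12] for $I-f$ on $\Omega_\ell$. We let the level move with $x$. Two descent inequalities are also combined in [9]. Here $W$ takes the place of the upper-level objective, since $I-f$ need not be a gradient.

**Lemma III.1.** *Assume (B1) and (B2). Let $B$ be a closed ball, $\eta>0$, and $V(x)=W(x,\max\{\Phi(x),\eta\})$. Then $V$ is nonnegative and Lipschitz on $B$. Moreover, there is a constant $M$ such that*
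$$V(u+\alpha w)\le V(u)-\frac{1-k}2\alpha\|w\|^2+M\big(\Phi(u+\alpha w)-\Phi(u)\big)_+\tag{3}$$
*whenever $\Phi(u)\ge\eta$, $w=P_{K(\nabla\Phi(u))}(f(u)-u)$, $0<\alpha\le(1-k)/4$, and $u,u+\alpha w\in B$.*

*Proof:* Since $x\in\Omega_\ell$ for $\ell\ge\Phi(x)$, we have $V\ge0$.

Let $\eta\le\ell\le\ell'$, $y\in H$ and $p=P_{\Omega_{\ell'}}y$. By convexity, $z+(\ell/\ell')(p-z)\in\Omega_\ell$. Also $\|p-z\|\le\|y-z\|$. Hence
$$0\le\operatorname{dist}(y,\Omega_\ell)-\operatorname{dist}(y,\Omega_{\ell'})\le\|y-z\|\frac{\ell'-\ell}\eta.$$
Both distances are at most $\|y-z\|$, so
$$0\le W(x,\ell')-W(x,\ell)\le\|f(x)-z\|^2\frac{\ell'-\ell}{\eta}.\tag{4}$$
The same bound on the distances shows that $W(\cdot,\ell)$ is Lipschitz on $B$, uniformly in $\ell$. Therefore $V$ is Lipschitz on $B$.

Now put $\ell=\Phi(u)$, $g=f(u)-u$ and $d=P_{\Omega_\ell}f(u)-u$. Since $u\in\Omega_\ell$, we have $\|d\|^2\le\langle g,d\rangle$. Since $\Phi(u+d)\le\Phi(u)$, we have $\langle\nabla\Phi(u),d\rangle\le0$, and Lemma II.1 gives $\langle g,d\rangle\le\langle w,d\rangle$. It follows that
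$$\|d\|\le\|w\|.$$
Let $\Delta=f(u+\alpha w)-f(u)$, so that $\|\Delta\|\le k\alpha\|w\|$. The convex function $\frac12\operatorname{dist}(\cdot,\Omega_\ell)^2$ has gradient $g-d$ at $f(u)$. Thus
$$\begin{aligned}W(u+\alpha w,\ell)-W(u,\ell)&\le\langle g,\Delta-\alpha w\rangle+\tfrac12\|\Delta-\alpha w\|^2-\langle g-d,\Delta\rangle\\&=-\alpha\|w\|^2+\langle d,\Delta\rangle+\tfrac12\|\Delta-\alpha w\|^2\\&\le-(1-k-2\alpha)\alpha\|w\|^2.\end{aligned}$$
Changing the level by means of (4) yields (3). ■

**Theorem III.2.** *Assume (B1)–(B3) and $\sum\alpha_n=\sum r_n=\infty$. Suppose that one of the following holds:*

- *(a) $\nabla\varphi$ is Lipschitz on bounded sets;*
- *(b) $\nabla\varphi$ is $\gamma$-Hölder on bounded sets, $0<\gamma<1$, and with $q=\frac{1+\gamma}{1-\gamma}$ either $\alpha_n^q=o(r_n)$ or $\sum\alpha_n^q<\infty$;*
- *(c) $\alpha_n=O(r_n)$.*

*Then, for every contraction $f$ and every $x_0\in H$, the sequence given by (1) and (2) converges strongly to $z=P_\Omega f(z)$.*

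*Proof:* Put
$$b_n=\nabla\varphi(u_n),\quad c_n=\nabla\psi(u_n),\quad a_n=b_n+c_n=\nabla\Phi(u_n),\quad y_n=S_nu_n.$$
Then $x_n=u_n+r_nb_n$ and $y_n=u_n-r_nc_n$. Hence $x_n-y_n=r_na_n$ and $H(x_n,y_n)=y_n+K(a_n)$. The iteration becomes
$$x_{n+1}=y_n+\alpha_nw_n,\qquad w_n=P_{K(a_n)}(f(x_n)-y_n).\tag{5}$$

**Step 1.** We show that $\{x_n\}$ is bounded.

We have $\langle b_n,u_n-z\rangle\ge0$ by monotonicity, and $\langle c_n,u_n-z\rangle\ge r_n\|c_n\|^2$ by Lemma II.2. Therefore
$$\langle a_n,y_n-z\rangle\ge r_n\big(\|c_n\|^2-\langle a_n,c_n\rangle\big)\ge-\tfrac14r_n\|a_n\|^2.\tag{6}$$
Expanding $x_n-z=(y_n-z)+r_na_n$ gives
$$\|y_n-z\|^2\le\|x_n-z\|^2-\tfrac12r_n^2\|a_n\|^2.\tag{7}$$
Let $v_n=\alpha_nf(x_n)+(1-\alpha_n)y_n$. By Lemma II.1, $v_n=x_{n+1}+m_na_n$, where $m_n\ge0$ and $m_n\langle a_n,w_n\rangle=0$. Hence, by (6),
$$\begin{aligned}\|x_{n+1}-z\|^2&=\|v_n-z\|^2-2m_n\langle a_n,y_n-z\rangle-m_n^2\|a_n\|^2\\&\le\|v_n-z\|^2+\tfrac1{16}r_n^2\|a_n\|^2.\end{aligned}\tag{8}$$
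Take $n$ so large that $\alpha_n\le7/8$. Convexity, (7) and (8) give
$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\|f(x_n)-z\|^2.$$
Consequently $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|f(z)-z\|/(1-k)\}$, and $\{x_n\}$ is bounded.

We also have
$$\|v_n-z\|^2\le\|(1-\alpha_n)(y_n-z)+\alpha_n(f(x_n)-f(z))\|^2+2\alpha_n\langle f(z)-z,v_n-z\rangle.$$
Using convexity, (7) and (8) again, we obtain
$$\|x_{n+1}-z\|^2\le\big(1-(1-k^2)\alpha_n\big)\|x_n-z\|^2+2\alpha_n\langle f(z)-z,v_n-z\rangle.\tag{9}$$

**Step 2.** We estimate the change of $\Phi$.

Put
$$\bar w_n=P_{K(a_n)}(f(u_n)-u_n),\qquad\tau_n=\alpha_n\max\{\|w_n\|,\|\bar w_n\|\}.$$
By (7) and $\|u_n-z\|\le\|x_n-z\|$, the sequences $u_n,y_n,b_n,c_n,w_n,\bar w_n$ are bounded. In particular $\tau_n=O(\alpha_n)$.

Choose a closed ball $B$ with centre $z$ and radius $R>0$ containing all the points $x_n$, $u_n$ and $u_n+\alpha_n\bar w_n$. Let $\omega$ be the modulus of continuity of $\nabla\varphi$ on $B$, and put $\rho(t)=t\omega(t)+Lt^2$. Then $\rho$ is nondecreasing, $\rho(t)=o(t)$ as $t\downarrow0$, and
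$$\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\rho(\|x'-x\|)\qquad(x,x'\in B).\tag{10}$$
Let $D_n=\Phi(x_{n+1})-\Phi(u_n)+r_n\langle a_n,c_n\rangle$. Convexity gives $\Phi(u_n)\le\Phi(x_n)-r_n\langle a_n,b_n\rangle$, so
$$\Phi(x_{n+1})\le\Phi(x_n)-r_n\|a_n\|^2+D_n.$$
Recall that $x_{n+1}-u_n=\alpha_nw_n-r_nc_n$ and $\langle a_n,w_n\rangle\le0$. If $\psi\equiv0$ or $r_n\to0$, then (10) yields
$$D_n\le\rho(2\tau_n)+\rho(2r_n\|c_n\|)=\rho(2\tau_n)+o(r_n).$$
If $\varphi\equiv0$, then $c_n=a_n$, and the descent lemma for $\psi$ yields
$$D_n\le(1-Lr_n)\alpha_n\langle a_n,w_n\rangle+\tfrac L2r_n^2\|a_n\|^2+\tfrac L2\tau_n^2\le\tfrac12r_n\|a_n\|^2+\rho(2\tau_n).$$
Thus, in all cases,
$$\Phi(x_{n+1})\le\Phi(x_n)-\tfrac12r_n\|a_n\|^2+\rho(2\tau_n)+o(r_n).\tag{11}$$
Moreover,
$$\Phi(x_{n+1})\le\Phi(u_n)+o(1).\tag{12}$$
For $\varphi\equiv0$ this follows from the last bound on $D_n$. In the other two cases it follows from $\|x_{n+1}-u_n\|\to0$.

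**Step 3.** We combine $\Phi$ with the gap function.

Fix $\eta>0$ and take $V$ from Lemma III.1. Since projections are nonexpansive, $\|w_n-\bar w_n\|\le r_n(\|b_n\|+\|c_n\|)$. Therefore
$$\|x_n-u_n\|=O(r_n),\qquad\|x_{n+1}-u_n-\alpha_n\bar w_n\|=O(r_n),\qquad\frac{\tau_n^2}{\alpha_n}=\alpha_n\|\bar w_n\|^2+O(r_n).$$
By (10), $\Phi(u_n+\alpha_n\bar w_n)-\Phi(u_n)\le\rho(\tau_n)$. Inequality (3) and the Lipschitz continuity of $V$ now give a constant $M_1>0$ such that
$$V(x_{n+1})\le V(x_n)-\frac{1-k}2\frac{\tau_n^2}{\alpha_n}+M_1r_n+M_1\rho(\tau_n)\tag{13}$$
for all large $n$ with $\Phi(u_n)\ge\eta$. For these $n$, convexity also gives $\eta\le\langle a_n,u_n-z\rangle\le R\|a_n\|$.

Put $\delta=\eta^2/(8R^2)$. Choose $\varepsilon>0$ with $\varepsilon M_1\le\min\{\delta,1\}$ and $\varepsilon\sup_BV\le\eta$. Define
$$E_n=\Phi(x_n)+\varepsilon V(x_n),\qquad e_n=\Big(2\rho(2\tau_n)-\frac{\varepsilon(1-k)}2\frac{\tau_n^2}{\alpha_n}\Big)_+.$$
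Let $n$ be large. If $\Phi(u_n)\ge\eta$, then (11) and (13) give $E_{n+1}\le E_n-2\delta r_n+e_n$. If $\Phi(u_n)<\eta$, then (12) gives $E_{n+1}\le3\eta$. Hence
$$E_{n+1}\le\max\{3\eta,\ E_n-2\delta r_n+e_n\}.\tag{14}$$

**Step 4.** We show that $\Phi(x_n)\to0$.

In case (a), $\rho(2\tau_n)=O(\tau_n^2)$. Since $\alpha_n\to0$, we get $e_n=0$ for large $n$.

In case (b), $\rho(2\tau_n)=O(\tau_n^{1+\gamma})$. We absorb this Hölder remainder into the quadratic term, as in [13]. The inequality $e_n>0$ forces $\tau_n^{1-\gamma}=O(\alpha_n)$, and so $e_n=O(\alpha_n^q)$.

In case (c), $e_n\le2\rho(2\tau_n)=o(\alpha_n)=o(r_n)$.

In every case, either $e_n\le\delta r_n$ for large $n$ or $\sum e_n<\infty$. Lemma II.4 and (14) give $\limsup\Phi(x_n)\le\limsup E_n\le3\eta$. Since $\eta$ was arbitrary, $\Phi(x_n)\to0$.

**Step 5.** We show that $x_n\to z$.

Since $\Phi$ is weakly lower semicontinuous, all weak cluster points of $\{x_n\}$ lie in $\Omega$. The same holds for $\{v_n\}$, because $\|v_n-x_{n+1}\|=O(\alpha_n)$. As $z=P_\Omega f(z)$, it follows that $\limsup\langle f(z)-z,v_n-z\rangle\le0$. Lemma II.3 applied to (9) gives $x_n\to z$. ■

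**Remark III.3.**

(i) Both series must diverge. Take $H=\mathbb R$, $\psi\equiv0$ and $x_0=1$. For $\varphi\equiv0$ and $f\equiv0$ we get $x_n=\prod_{j<n}(1-\alpha_j)$. For $\varphi(x)=x^2/2$ and $f\equiv1$ we get $x_n=\prod_{j<n}(1+r_j)^{-1}$. In both examples $z=0$.

(ii) The projection is essential. Suppose $r_n=O(\alpha_n)$, $\sum\alpha_n=\infty$ and $f(z)\ne z$. Then no orbit of the unprojected scheme converges to $z$. Indeed, convergence would give $a_n\to0$ and $x_{n+1}-x_n=\alpha_n(f(z)-z+o(1))$, which makes the orbit unbounded.

(iii) The argument in [6] uses the inclusion of the solution set in $H(x_n,S_nu_n)$. This can fail, because $\mathfrak T$ is not closed under composition. For example, projecting $x=(1,-1)$ onto the horizontal axis and then onto the diagonal gives $y=(\frac12,\frac12)$, and $0\notin H(x,y)$. Our proof uses (6) instead and does not rely on the results of [6].

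The next corollary needs no smoothness. It includes constrained problems, since $g$ may take the value $+\infty$.

**Corollary III.4.** *Let $g$ be proper, lower semicontinuous and convex, with $\Omega=\operatorname{argmin}g\ne\emptyset$. Let $r_n\in(0,1]$ and $S_n=(1-r_n)I+r_n\operatorname{prox}_g$. If $\sum\alpha_n=\sum r_n=\infty$, then for every contraction $f$ and every $x_0$ the sequence*
$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n$$
*converges strongly to $z=P_\Omega f(z)$.*

*Proof:* Apply Theorem III.2(a) with $\varphi\equiv0$ and with $\psi$ the Moreau envelope of $g-\min g$. ■

We now show that the exponent $q$ is optimal. The obstruction is an oscillation of amplitude about $\alpha_n^{1/(1-\gamma)}$ across a valley of $\varphi$. It pushes the iterates uphill by about $\alpha_n^q$ per step.

**Theorem III.5.** *Let $0<\gamma<1$ and $q=\frac{1+\gamma}{1-\gamma}$. Suppose that $\alpha_{n+1}/\alpha_n\to1$, that $r_n/\alpha_n$ is nonincreasing, and that $r_n=O(\alpha_n^q)$. Then there exist $x_0\in\mathbb R^2$ and a convex function $\varphi$ on $\mathbb R^2$ with the following properties. The gradient $\nabla\varphi$ is $\gamma$-Hölder on bounded sets, $\varphi$ has a unique minimizer $z$, and the sequence given by (1) and (2) with $\psi\equiv0$ and $f\equiv0$ satisfies $\|x_n-z\|\ge1$ for all $n$.*

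*Proof:* Put $p=1/(1-\gamma)$, so that $1+\gamma p=p$ and $2\gamma p=q-1$. Put $\beta_n=r_n/\alpha_n$. Then $\beta_n\to0$, and there is $\kappa>0$ with $r_{n+1}\le\kappa\alpha_n^q$ for all $n$.

**Step 1.** We first run the scheme with
$$\varphi_0(s,t)=\frac{|s|^{1+\gamma}}{1+\gamma}-t.$$
Write $u_n=(s_n,t_n)$ and $\theta_n=\operatorname{sgn}(s_n)|s_n|^\gamma$, so that $a_n=(\theta_n,-1)$. If $t_n>s_n\theta_n$, then Lemma II.1 gives
$$w_n=-u_n-(1-\epsilon_n)t_na_n,\qquad\epsilon_n=\frac{\theta_n^2+s_n\theta_n/t_n}{1+\theta_n^2}.$$
In that case the identity $u_{n+1}+r_{n+1}a_{n+1}=u_n+\alpha_nw_n$ reads
$$s_{n+1}+r_{n+1}\theta_{n+1}=(1-\alpha_n)s_n-(1-\epsilon_n)\alpha_nt_n\theta_n,\tag{15}$$
$$t_{n+1}=(1-\alpha_n\epsilon_n)t_n+r_{n+1}.\tag{16}$$

**Step 2.** We find a trapping region.

The function $h(\xi)=\xi^\gamma-\xi$ is concave and positive on $(0,1)$. Its maximum is less than $1$, and $h(\xi)>\xi$ for small $\xi>0$. Choose $\xi_+\in(\max h,1)$, and then choose $\xi_->0$ so small that $\xi_-<\min\{h(\xi_-),h(\xi_+)\}$. Then $h$ maps $J=[\xi_-,\xi_+]$ into its interior. Put
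$$\delta=\tfrac12\big(\min_Jh-\xi_-\big)>0,\qquad t_*=\big(2\kappa\,\xi_-^{-2\gamma}\big)^{1/q}.$$
We claim that, for all large $n$, the conditions
$$\beta_n/\delta\le t_n\le2t_*,\qquad\xi_n:=\frac{|s_n|}{(\alpha_nt_n)^p}\in J\tag{17}$$
at index $n$ imply the same conditions at index $n+1$. All $o(1)$ terms below are uniform over the points satisfying (17).

Under (17),
$$\theta_n^2=\xi_n^{2\gamma}(\alpha_nt_n)^{q-1}=o(1),\qquad s_n\theta_n/t_n=\xi_n^{1+\gamma}\alpha_n^qt_n^{q-1}=o(1).$$
So (15) and (16) apply, $\epsilon_n=o(1)$, and $\epsilon_n\ge\theta_n^2/2$.

If $t_n\ge t_*$, then $\alpha_n\epsilon_nt_n\ge\frac12\xi_-^{2\gamma}(\alpha_nt_*)^q\ge r_{n+1}$, so $t_{n+1}\le t_n$. Otherwise $t_{n+1}\le t_*+r_{n+1}$. In both cases $t_{n+1}\le2t_*$ for large $n$.

Since $\beta_n\ge\beta_{n+1}$ and $\alpha_n\epsilon_n=o(\alpha_{n+1})$, we also have
$$t_{n+1}\ge\frac{\beta_{n+1}}\delta(1-\alpha_n\epsilon_n+\delta\alpha_{n+1})\ge\frac{\beta_{n+1}}\delta.$$

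Next, $r_{n+1}/t_n\le\delta\alpha_{n+1}$, so (16) gives $t_{n+1}/t_n=1+o(1)$. The two terms on the left of (15) have the same sign. Taking absolute values and dividing by $(\alpha_{n+1}t_{n+1})^p$ gives
$$\xi_{n+1}+\frac{\beta_{n+1}}{t_{n+1}}\xi_{n+1}^\gamma=h(\xi_n)+o(1).$$
For large $n$ this first yields $\xi_{n+1}\le\xi_+<1$. It then yields $\xi_{n+1}\ge\min_Jh-\delta-o(1)\ge\xi_-$. The claim follows.

**Step 3.** We find an orbit that enters this region.

Fix a large $N$ and put $u_N=(\xi_-(\alpha_Nt_*)^p,\ t_*)$, which satisfies (17). The mapping
$$G_n(u)=u+\alpha_nP_{K(\nabla\varphi_0(u))}(-u)$$
is continuous, because $\nabla\varphi_0$ never vanishes. It satisfies $\|G_n(u)-u\|\le\alpha_n\|u\|$. For any $x$, the mapping $u\mapsto x+u-G_n(u)$ therefore sends the ball $\{\|u\|\le\|x\|/(1-\alpha_n)\}$ into itself. By Brouwer's theorem, $G_n$ is onto.

Working backwards from $u_N$, set $x_n=u_n+r_n\nabla\varphi_0(u_n)$ and choose $u_{n-1}$ with $G_{n-1}(u_{n-1})=x_n$. We arrive at a point $x_0$ whose orbit satisfies (17) for all $n\ge N$. In particular $R=\sup_{n\ge0}t_n<\infty$.

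**Step 4.** Define
$$\varphi(s,t)=\varphi_0(s,t)+\tfrac12(t-R)_+^2+R+\tfrac12.$$
This function is convex and nonnegative, its gradient is $\gamma$-Hölder on bounded sets, and its only zero is $z=(0,R+1)$. Its gradient agrees with $\nabla\varphi_0$ at every $u_n$, so it generates the same orbit. The second coordinate of $x_n$ is $t_n-r_n\le R$. Hence $\|x_n-z\|\ge1$. ■

**Corollary III.6.** *Fix $0<\gamma<1$, put $q=\frac{1+\gamma}{1-\gamma}$, and take $\psi\equiv0$. Call a pair $(\{\alpha_n\},\{r_n\})$ admissible if $x_n\to z$ for all $H$, $f$, $x_0$ and all $\varphi$ satisfying (B1) whose gradient is $\gamma$-Hölder on bounded sets.*

1. *For $\lambda,\nu\in(0,1]$, the pair $\alpha_n=(n+2)^{-\lambda}$, $r_n=(n+2)^{-\nu}$ is admissible if and only if*
$$(1-\gamma)\nu<(1+\gamma)\lambda.$$
2. *Let $\{\alpha_n\}$ be nonincreasing, with $\alpha_{n+1}/\alpha_n\to1$ and $\sum\alpha_n=\infty$. The pair is admissible for every nonsummable $\{r_n\}$ if and only if $\sum\alpha_n^q<\infty$.*

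*Proof:* Sufficiency follows from Theorem III.2(b). Necessity follows from Theorem III.5, applied in the second part with $r_n=\alpha_n^q$. ■

Finally, the convex function in (2) cannot be replaced by an arbitrary monotone bifunction, even a bilinear one.

**Proposition III.7.** *Let $C=H=\mathbb C$, regarded as a real plane. Let $F(x,y)=\langle ix,y-x\rangle$, $S_n=I$ and $f\equiv1$, so that $F$ is monotone and $EP(F)=\{0\}$. If $\sum r_n=\infty$ and $r_n\le\kappa\alpha_n$ for some $\kappa>0$, then no sequence generated by (1) converges to $0$.*

*Proof:* Here $u_n=x_n/(1+ir_n)$ and $H(x_n,u_n)=K(iu_n)$. Put $\vartheta_n=0$ if $\operatorname{Im}u_n\ge0$. Otherwise write $u_n=|u_n|e^{-i\vartheta_n}$ with $0<\vartheta_n<\pi$. In both cases the projection of $1$ onto $K(iu_n)$ is $e^{-i\vartheta_n}\cos\vartheta_n$.

Let $\delta_n=\arctan r_n$. Then $u_{n+1}$ is a positive multiple of $e^{-i\delta_{n+1}}x_{n+1}$. We claim that
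$$\vartheta_{n+1}=\vartheta_n+\delta_{n+1}\quad\text{or}\quad\vartheta_{n+1}\le\delta_{n+1}.\tag{18}$$
We may assume $\vartheta_{n+1}>0$. If $\vartheta_n>0$, then $x_{n+1}\in\mathbb Re^{-i\vartheta_n}$. So $\vartheta_{n+1}\equiv\vartheta_n+\delta_{n+1}$ modulo $\pi$, which gives (18). If $\vartheta_n=0$, then $\operatorname{Im}x_{n+1}\ge0$, which gives the second alternative.

Since $\sum\delta_n=\infty$ and $\vartheta_n<\pi$, there are arbitrarily large $m$ with $\vartheta_m\le r_m$. For such $m$, let $l\ge m$ be the first index with $\sum_{j=m}^lr_j\ge\frac12$. If $m$ is large, this sum is at most $1$, and (18) gives $\vartheta_j\le1$ for $m\le j\le l$.

Suppose that $x_n\to0$. Then $u_j\to0$ and $u_j-x_j=-ir_ju_j=o(\alpha_j)$, so
$$\operatorname{Re}(x_{j+1}-x_j)=\alpha_j\big(\cos^2\vartheta_j+o(1)\big).$$
Since $\cos^21>\frac14$, we obtain
$$\operatorname{Re}(x_{l+1}-x_m)\ge\frac14\sum_{j=m}^l\alpha_j\ge\frac1{8\kappa}$$
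for arbitrarily large $m$. This contradicts convergence. ■

## IV. Numerical test

**Example.** Let $H=\mathbb R^2$, $\varphi(s,t)=t^2/2$, $\psi\equiv0$ and $f\equiv(1,1)$. Then $\Omega$ is the horizontal axis and $z=(1,0)$. Take $x_0=(0,1)$, $\alpha_n=\frac1{n+2}$ and $r_n=\frac1{n+1}$.

Induction gives closed forms for the iterates $x_n$ of (1) and the iterates $\tilde x_n$ of the unprojected scheme:
$$x_n=\Big(\frac n{n+1},\frac1{n+1}\Big),\qquad\tilde x_n=\Big(\frac n{n+1},\frac{n+2}{2n+2}\Big).$$

| $n$ | $\lVert x_n-z\rVert$ | $\lVert\tilde x_n-z\rVert$ |
|---|---|---|
| 0 | 1.41421 | 1.41421 |
| 9 | 0.14142 | 0.55902 |
| 99 | 0.01414 | 0.50510 |
| 999 | 0.00141 | 0.50050 |

Table 1. Errors evaluated from the closed forms. The projected iterates tend to $z$, while the unprojected ones tend to $(1,\frac12)\notin\Omega$.

## V. Conclusion

The half-space projection of [5] and [6] changes the conditions under which the viscosity method converges. For convex problems satisfying (B1)–(B3) with Lipschitz gradients and $\alpha_n\to0$, divergence of $\sum\alpha_n$ and $\sum r_n$ is necessary and sufficient for convergence on the whole class. The ratio condition that is sharp for the unprojected scheme [7] disappears. For $\gamma$-Hölder gradients it is replaced by a weaker condition with the optimal exponent $(1+\gamma)/(1-\gamma)$. The plane rotation shows that monotonicity alone does not give this gain.
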